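# Catalytic priors recover the oracle posterior in high-dimensional Cox regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian shrinkage is used in Cox regression when the number $p$ of covariates is comparable to the sample size $n$. In this regime the posterior does not contract, so the Bernstein–von Mises theorem cannot justify it. We compare the posterior under the Cox catalytic prior of Li and Huang with that of an oracle who knows the baseline hazard and the Gaussian law of the coefficients. The design is any fixed matrix with bounded normalized spectrum, and censoring may depend arbitrarily on the covariates. For signal strength $r$, the two posteriors merge exactly when the synthetic data have total weight asymptotic to $p\,r^{-2}e^{-r^2/2}$ and their number grows faster than $p$. We prove matching upper and lower bounds in Kullback–Leibler divergence and in Wasserstein distance. We then show that the integrated partial likelihood learns this weight, which yields calibrated credible intervals and an asymptotically optimal posterior mean. For designs with equal row norms, we find the exact condition under which any method can learn the oracle posterior.

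## 1 Introduction

The Cox model (Cox, 1972) relates a survival time to covariates through regression coefficients and an unspecified baseline hazard. When $p$ is comparable to $n$, the partial likelihood alone gives unstable estimates. For this situation, Li and Huang (2023) proposed the Cox catalytic prior, which is the likelihood of $M$ synthetic subjects discounted to a total weight $\tau$.

Their consistency theorem requires $p^2/n\to0$. For $p\asymp n$ their evidence is numerical, and it leaves three questions. Are the credible intervals calibrated? How should $\tau$ and $M$ be chosen? Can the data determine the right amount of shrinkage when the baseline hazard is unknown? The last question is delicate, because a change of baseline hazard can exactly offset the effect of a stronger signal on the marginal survival curve.

We answer these questions for dense coefficients with $\|\beta_0\|\approx r$. Our benchmark is the exact posterior of an oracle who knows $r$ and the baseline hazard. We obtain three results.

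(1) We show that the weight $\tau=p\rho^{-2}e^{-\rho^2/2}$ encodes a signal strength $\rho$. Up to $O(1/p)$, the squared Wasserstein distance from the catalytic posterior to the oracle posterior has exact order $(\rho-r)^2+p/M$. The correct weight does not depend on the design, the censoring or the baseline hazard.

(2) We prove that the maximizer of the integrated partial likelihood estimates $r$ with squared error $O_P(\log p/\mathcal I)$. Here $\mathcal I$ is the sum of squared normalized inner products between distinct subjects, and it is typically of order $n$ when $p\asymp n$. The resulting posterior is calibrated, and no estimator improves asymptotically on its mean.

(3) For designs with equal row norms, we prove that the oracle posterior can be learned if and only if $\mathcal I\to\infty$. The best possible squared distance is of order $1/\mathcal I$, up to $O(1/p)$.

Earlier exact analyses of Cox regression with $p\asymp n$ concern point estimators under Gaussian covariates. Our proofs use no distribution for the covariates.

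Section 2 recalls the model and the prior, and Section 3 defines the target and the procedure. Section 4 states the results, and Section 5 discusses their limits. Related work and all proofs are in the appendices.

## 2 Review of existing methods

### 2.1 Cox model and partial likelihood

Subject $i$ has covariates $X_i\in\mathbb R^p$, survival time $T_i$ and censoring time $C_i$. The data $D$ consist of $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Given $\beta$, the survival times are independent with hazards $h_0(t)\theta_i$, where $\theta_i=e^{X_i^\top\beta}$. Write $H_0$ for the cumulative baseline hazard, and let $S_\beta(t)=\sum_i\theta_i1\{Y_i\ge t\}$. The likelihood and the partial likelihood are
$$
L_\beta=\prod_i\{h_0(Y_i)\theta_i\}^{\delta_i}e^{-\theta_iH_0(Y_i)},\qquad
PL(\beta)=\prod_i\{\theta_i/S_\beta(Y_i)\}^{\delta_i}.
$$
Both are log-concave in $\beta$. The product of $PL$ and a prior is the limiting marginal posterior under a diffuse gamma process prior for $H_0$ (Kalbfleisch, 1978).

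### 2.2 Cox catalytic priors

Catalytic priors were introduced by Huang et al. (2020). In the Cox version, one generates synthetic covariates $X_i^*$ and synthetic times $Y_i^*$, and fixes a constant surrogate hazard $h_0^+$. With $V_i=h_0^+Y_i^*$, the prior is proportional to $e^{-\tau F(\beta)}$, where
$$
F(\beta)=\frac1M\sum_{i=1}^M\big(V_ie^{X_i^{*\top}\beta}-X_i^{*\top}\beta\big).
$$
In the default construction, $Y_i^*$ is exponential with a fitted rate and $h_0^+$ is that same rate. The $V_i$ are then standard exponential and independent of the observed data.

Li and Huang suggest $\tau=p$, cross-validation, or the adaptive prior
$$
\pi(\tau,\beta)\propto\tau^{p+\alpha-1}\exp[-\tau\{\gamma^{-1}+F(\beta)-\min F\}],\tag{1}
$$
for which they recommend $(\alpha,\gamma)=(2,1)$.

## 3 Oracle posterior and choice of the total weight

### 3.1 Formulation of the target

Fix $K\ge2$ and times $0<t_0\le t_1$. Let $X$ be the design matrix, let $G=XX^\top/p$, and let $\phi_\rho$ be the density of $N(0,\rho^2I_p/p)$.

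**Assumption 1 (Observed data).** The design and the censoring times are fixed, with $\|G\|_{\rm op}\le K$ and $0<C_i\le t_1$. The baseline hazard is positive, and $1/K\le H_0(t_0)\le H_0(t_1)\le K$. The true coefficient vector is $\beta_0\sim\phi_r$ for an unknown $r\in[1/K,K]$.

Random designs and covariate-dependent censoring are covered by conditioning, provided they are independent of $\beta_0$ and the censoring is non-informative.

The *oracle posterior* is
$$
\mu(d\beta)\propto L_\beta\,\phi_r(\beta)\,d\beta .
$$
It is the true conditional law of $\beta_0$ given the data. Its credible sets therefore have exact conditional coverage, and its mean has the smallest possible mean squared error. That error is bounded away from zero (Appendix E).

**Remark 1.** If $X$ has rank $p\ge n/K$, one can reparametrize so that $X^\top X=nI_p$. The spectral condition then holds whatever the collinearity or the tails of the covariates, and $\phi_r$ becomes Zellner's $g$-prior.

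### 3.2 Specification of the total weight

We index the weight by a working signal strength $\rho$:
$$
\tau(\rho)=p\,\rho^{-2}e^{-\rho^2/2},\qquad
\nu_\rho(d\beta)\propto PL(\beta)\,e^{-\tau(\rho)F(\beta)}\,d\beta.\tag{2}
$$
Each positive weight corresponds to exactly one $\rho$. We propose to report $\nu_{\hat r}$, where
$$
\hat r\in\operatorname*{arg\,max}_{1/K\le\rho\le K}\int PL(\beta)\,\phi_\rho(\beta)\,d\beta.\tag{3}
$$
The procedure does not use $t_0$, the baseline hazard or any unobserved censoring time.

## 4 Theoretical properties

**Assumption 2 (Synthetic data).** The pairs $(X_i^*,V_i)$ are i.i.d. copies of $(X^*,V)$, independent of $(\beta_0,D)$. The variable $V$ is standard exponential and independent of $X^*$. The coordinates of $X^*$ are independent, with mean zero, variance one and moment generating functions at most $e^{Kt^2/2}$.

This allows Gaussian synthetic covariates, and also independent resampling from bounded standardized columns of $X$.

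Assumptions 1 and 2 hold throughout. Positive constants $c,C$ depend only on $K,t_0,t_1$ and may change between occurrences. We assume $p\ge C$ and $M\ge Cp$. We write $W_2$ for the quadratic Wasserstein distance on $\mathbb R^p$ and $\mathrm{KL}$ for the Kullback–Leibler divergence.

### 4.1 Accuracy for a given weight

**Theorem 1 (Distance to the oracle posterior).** *There is an event $\Omega$, determined by the synthetic data and of probability at least $1-e^{-cM}$, on which every $\nu_\rho$ is proper. Moreover, the following hold.*

*(a) There is a random variable $\Xi\ge0$ with $E\Xi\le C(1+p^2/M)$ such that on $\Omega$, simultaneously for all $\rho\in[1/K,K]$,*
$$
\mathrm{KL}(\mu\|\nu_\rho)+p\,W_2^2(\mu,\nu_\rho)\le Cp(\rho-r)^2+\Xi .
$$

*(b) For each $\rho\in[1/K,K]$, both $E[\mathrm{KL}(\mu\|\nu_\rho)1_\Omega]$ and $pE[W_2^2(\mu,\nu_\rho)1_\Omega]$ are at least*
$$
c\{p(\rho-r)^2+p^2/M\}-C .
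$$

*If the catalytic prior is replaced by $\phi_\rho$, both parts hold with $\Omega$ and $p^2/M$ omitted.*

Thus, as $p\to\infty$, we have $E[W_2^2(\mu,\nu_\rho)1_\Omega]\to0$ if and only if $\tau(\rho)/\tau(r)\to1$ and $M/p\to\infty$. With the correct weight and $M\ge p^2$, the divergence between the full $p$-dimensional posteriors stays bounded. By comparison, the stability theorem of Li and Huang concerns the posterior mode and assumes $M>Cp^2$.

**Remark 2 (The default choices do not adapt).** The choice $\tau=p$ is correct only when $r^2e^{r^2/2}=1$, that is, $r^2\approx0.70$.

Now consider the adaptive prior (1) with $\gamma=1$, Gaussian synthetic covariates and $M=\infty$. Then $F(\beta)=e^{\|\beta\|^2/2}$, and integrating out $\tau$ gives
$$
\pi(\beta)\propto F(\beta)^{-(p+\alpha)}=e^{-(p+\alpha)\|\beta\|^2/2}.
$$
This is exactly a ridge prior with fixed variance. By Theorem 1, for fixed $\alpha$ and $r$, its posterior merges with the oracle posterior only when $r=1$.

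**Remark 3.** Part (a) also holds when $PL$ is replaced by the marginal likelihood under a fixed gamma process prior for $H_0$. The bound on $E\Xi$ then increases by $O(\log n)$; see Appendix C.

### 4.2 Adaptation

Define
$$
I=\{i:C_i\ge t_0,\ G_{ii}\ge1/K\},\qquad
\mathcal I=\sum_{i,j\in I,\ i\ne j}G_{ij}^2 .
$$
We always have $\mathcal I\le K^2p$. For covariates with independent standardized entries, $EG_{ij}^2=1/p$, so the typical size of $\mathcal I$ is $|I|^2/p$. If all $G_{ii}=1$, the rank of $G$ alone gives $\mathcal I\ge|I|^2/p-|I|$.

**Theorem 2 (Adaptive recovery).** *With probability at least $1-C/\log p$, we have $(\hat r-r)^2\le C\log p/\mathcal I$. Consequently, as $p\to\infty$,*
$$
W_2^2(\mu,\nu_{\hat r})+\frac1p\mathrm{KL}(\mu\|\nu_{\hat r})
=O_P\Big(\frac{\log p}{\mathcal I}+\frac pM\Big).
$$

**Corollary 1 (Estimation and coverage).** *Suppose that $p\to\infty$, $\mathcal I/\log p\to\infty$ and $M/p\to\infty$. Let $\hat\beta$ be the mean of $\nu_{\hat r}$.*

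*(a) Every estimator $\check\beta$, even one that uses $r$ and $H_0$, satisfies $\|\hat\beta-\beta_0\|\le\|\check\beta-\beta_0\|+o_P(1)$.*

*(b) The fraction of coordinates of $\beta_0$ that lie in their marginal credible intervals under $\nu_{\hat r}$ converges in probability to the nominal level.*

*Both conclusions also hold when $\beta_0$ is uniform on the sphere of radius $r$.*

Part (b) concerns the average coverage reported in the simulations of Li and Huang. By the last statement and Markov's inequality, it holds for all fixed coefficient vectors of norm $r$ outside a vanishing fraction of directions.

### 4.3 Optimality

Let
$$
\mathcal R=\inf_{\hat\nu}\ \sup_{r,H_0}\ EW_2^2(\mu,\hat\nu).
$$
The infimum is over all data-dependent probability measures, possibly randomized. The supremum is over the parameters allowed by Assumption 1.

**Theorem 3 (Learnability).** *Suppose that $G_{ii}=1$ and $C_i\ge t_0$ for all $i$. Then*
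$$
c\min(1,\mathcal I^{-1})-C/p\ \le\ \mathcal R\ \le\ C\min(1,\mathcal I^{-1}).
$$
*Hence, as $p\to\infty$, we have $\mathcal R\to0$ if and only if $\mathcal I\to\infty$.*

The upper bound is attained by (2) with $M\ge p^2$ and a moment estimator of $r$, using a point mass at zero outside $\Omega$. The lower bound shows that, when the baseline hazard is unknown, the information about $r$ is carried by pairs of subjects with correlated risks.

## 5 Discussion

A suitably weighted catalytic prior supports valid Bayesian inference in the regime for which it was proposed. The results also account for the similar performance of catalytic and Gaussian priors that Li and Huang observed. With dense coefficients and correct tuning, both posteriors approximate the same oracle.

The theory concerns Gaussian coefficients or typical directions. It does not give coverage for each coordinate of each fixed vector, nor adaptation to sparsity. We have not analyzed the posterior of the baseline hazard or the cross-validated weight. It remains open whether the logarithm in Theorem 2 is needed.

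## Appendix A. Related literature

For fixed $p$, Kim (2006) and Castillo (2012) proved Bernstein–von Mises theorems for the Cox model. For $p\asymp n$ and Gaussian covariates, Zhang et al. (2022) studied the maximum partial likelihood estimator, and Massa and Coolen (2024) studied penalized versions by the replica method. Li and Huang (2024) derived precise asymptotics for point estimators regularized by synthetic data in generalized linear models.

Barbier et al. (2019) and Sáenz and Sur (2026) analyze posteriors in generalized linear models with independent random design entries and no nonparametric nuisance. Lee and Deb (2026) compare empirical Bayes and oracle posteriors in linear regression. Maleki et al. (2026, Section 4.3) discuss Bayesian inference under proportional asymptotics as an open direction.

Assumption 1 can also be read as a correlated frailty model, for which Ripatti and Palmgren (2000) use approximations to the criterion in (3). The classical theory assumes independent clusters (Murphy, 1994; Parner, 1998), whereas Theorem 2 does not. The confounding of frailty with the baseline hazard is discussed by Elbers and Ridder (1982). For independent covariates, our rate $\mathcal I^{-1/2}\asymp\sqrt p/n$ agrees with the rate for dense signal strength in linear regression (Verzelen and Gassiat, 2018).

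Several devices in the proofs are borrowed. The pair statistic comes from heritability estimation (Haseman and Elston, 1972; Golan et al., 2014). Controlling an intractable likelihood through tests follows Schwartz (1965) and Jiang (2013). Our use of the chain rule for divergences follows Barron (1998).

## Appendix B. Auxiliary results

We use three standard facts.

**(F1)** Let $\pi$ have density $e^{-U}$ with $\nabla^2U\succeq aI_p$. Then $W_2^2(\pi',\pi)\le2\,\mathrm{KL}(\pi'\|\pi)/a$ for every $\pi'$ (Otto and Villani, 2000). Also $\mathrm{Var}_\pi\chi\le E_\pi\|\nabla\chi\|^2/a$ for every locally Lipschitz $\chi$ (Brascamp and Lieb, 1976).

**(F2)** On a class of sets of VC dimension $d$, the empirical law of $M$ i.i.d. points is uniformly within $C\sqrt{d/M}+t$ of the true law, with probability at least $1-e^{-2Mt^2}$ (Boucheron et al., 2013).

**(F3)** A vector $Z$ has *convex concentration* with constant $b$ if $P(|\chi(Z)-E\chi(Z)|>t)\le2e^{-t^2/b^2}$ for all convex 1-Lipschitz $\chi$. Vectors with independent coordinates in $[0,1]$ have this property with a universal constant. Standard Gaussian vectors satisfy the bound without convexity (Boucheron et al., 2013). If $Z$ is centered and has convex concentration, then for every matrix $A$,
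$$
|Z^\top AZ-EZ^\top AZ|\le Cb^2(\|A\|_F\sqrt x+\|A\|_{\rm op}\,x)
$$
with probability at least $1-2e^{-x}$ (Adamczak, 2015).

We next embed the partial likelihood in a probability model. Transforming time by $H_0$ changes neither $PL$ nor $\mu$, so for this construction we take $h_0=1$ and $t_1\le K$. Set $\lambda(t)=1+ES_{\beta_0}(t)$, where the expectation includes $\beta_0$, and define
$$
\tilde L_\beta=PL(\beta)\prod_i\lambda(Y_i)^{\delta_i}\exp\Big(-\int_0^{\max_iY_i}\lambda(t)\,dt\Big).
$$
This is the density of the following process. Deaths arrive at rate $\lambda(t)$ while someone is at risk, and each death is assigned to subject $i$ in the risk set with probability $\theta_i/S_\beta(t)$. Let $Q_\rho$ be the law of its data when $\beta\sim\phi_\rho$, and let $P$ be the true law of $D$. The posterior under $Q_r$ is
$$
\nu^\circ\propto PL\cdot\phi_r .
$$

The same process can be built from independent standard exponentials $E_i$. Let $\Lambda$ start at zero and grow at rate $\lambda(t)/S_\beta(t)$ while someone is at risk. Subject $i$, if still at risk, dies when $\theta_i\Lambda(t)$ reaches $E_i$. By memorylessness this gives the required hazards. Hence, under $Q_\rho$,
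$$
\text{subject } i\in I\text{ survives to }t_0
\iff\log E_i-X_i^\top\beta>\log\Lambda(t_0).\tag{4}
$$
The threshold in (4) is random, but it is common to all subjects.

Write $\omega(x)=e^x-1-x$.

**Lemma 1.** *Fix $|b|\le1/2$ and $v\in\mathbb R^p$. Let $h=b\beta_0+v$, and let $\tilde\mu$ be the law of $\beta_0+h$ given $D$. Then*
$$
\mathrm{KL}(P\|Q_r)+E\,\mathrm{KL}(\tilde\mu\|\nu^\circ)
\le C+Cp(b^2+\|v\|^2)+\sum_iE\,\omega(X_i^\top h).
$$

*Proof.* By the chain rule, the left side is the divergence of the law of $(\beta_0+h,D)$ from the density $\phi_r(\beta)\tilde L_\beta$. It therefore equals
$$
\mathrm{KL}\big(\mathrm{law}(\beta_0+h)\,\|\,\phi_r\big)
+E\log\frac{L_{\beta_0}}{\tilde L_{\beta_0}}
+E\log\frac{PL(\beta_0)}{PL(\beta_0+h)} .
$$
The first term is a Gaussian divergence, and it is at most $Cp(b^2+\|v\|^2)$.

The total death intensity is $S=S_{\beta_0}$. The second term is thus
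$$
E\int_0^{\max_iY_i}\Big(S\log\frac S\lambda-S+\lambda\Big)dt
\le\int_0^{t_1}\frac{\mathrm{Var}\,S(t)+1}{\lambda(t)}\,dt ,
$$
where we used $x\log x-x+1\le(x-1)^2$. Let $n_t=\#\{i:C_i\ge t\}$. The variables $X_i^\top\beta_0$ are centered Gaussians with bounded variances. Hence $ES(t)\ge cn_t$ and $E\,\mathrm{Var}\{S(t)\mid\beta_0\}\le Cn_t$. The conditional mean of $S(t)$ is $\sum_{C_i\ge t}\theta_ie^{-t\theta_i}$. Its derivative in $\log\theta_i$ is at most $\theta_i$ in absolute value, so by (F1) its variance is at most $r^2K\sum_{C_i\ge t}E\theta_i^2\le Cn_t$. The second term is therefore at most $C$.

For the third term, $\log x\le x-1$ bounds the log ratio by
$$
\sum_i\delta_i\Big\{-X_i^\top h+\frac{S_{\beta_0+h}(Y_i)}{S_{\beta_0}(Y_i)}-1\Big\}.
$$
Taking compensators, its mean given $\beta_0$ is $\sum_i\omega(X_i^\top h)E(\delta_i\mid\beta_0)$. Since $\omega\ge0$, the result follows. ∎

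## Appendix C. Proof of Theorem 1

### C.1 The synthetic likelihood

Let $\psi_j$ be the cumulant generating function of the $j$th coordinate of $X^*$, and put $\Psi(\beta)=\sum_j\psi_j(\beta_j)$. Averaging $\nabla F$ over the synthetic data gives $e^\Psi\nabla\Psi$. Define
$$
B(\beta',\beta)=F(\beta')-F(\beta)-\nabla F(\beta)^\top(\beta'-\beta)
=\frac1M\sum_iV_ie^{X_i^{*\top}\beta}\,\omega\{X_i^{*\top}(\beta'-\beta)\},
$$
$$
\mathcal E(\beta)=\big(\|\beta\|^2+\|\nabla F(\beta)-\nabla F(0)\|^2\big)\,1\{\|\beta\|>2K\}.
$$

**Lemma 2.** *(a) We have*
$$
E\|(e^\Psi\nabla\Psi)(\beta_0)-e^{r^2/2}\beta_0\|^2\le C/p,
$$
$$
E\|\nabla F(\beta_0)-e^{r^2/2}\beta_0\|^2+E\,\mathcal E(\beta_0)\le C(1/p+p/M).
$$
*(b) On an event $\Omega$ of probability at least $1-e^{-cM}$, for all $\beta$ and $\beta'$,*
$$
B(\beta',\beta)\ge c\|\beta'-\beta\|^2-C\mathcal E(\beta).
$$

*Proof.* (a) For $p$ large, the variables $\|\beta_0\|^2$, $\|X^*\|^2/p$ and $|X^{*\top}\beta_0|$ have bounded exponential moments of any prescribed order. For all real $t$,
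$$
|\psi_j'(t)-t|\le Ct^2,\qquad|\psi_j(t)-t^2/2|\le C|t|^3 .
$$
For $|t|\le1$ this is Taylor's theorem. For $|t|>1$ it follows from convexity and $0\le\psi_j(t)\le Kt^2/2$. Thus $\|\nabla\Psi(\beta_0)-\beta_0\|$ and $|\Psi(\beta_0)-r^2/2|$ are $O(p^{-1/2})$ in every fixed $L^k$. Since $\Psi(\beta)\le K\|\beta\|^2/2$, Hölder's inequality gives the first bound.

Sampling the synthetic data adds a variance of at most
$$
M^{-1}E\{(Ve^{X^{*\top}\beta_0}-1)^2\|X^*\|^2\}\le Cp/M .
$$
The bound on $E\,\mathcal E(\beta_0)$ follows from these estimates, together with $E\|\nabla F(0)\|^2=p/M$ and $E[\|\beta_0\|^21\{\|\beta_0\|>2K\}]\le Ce^{-cp}$.

(b) For a unit vector $u$, the variable $X^{*\top}u$ has mean zero, variance one and bounded fourth moment. Its positive part thus has mean at least $c$. The Paley–Zygmund inequality gives $P(X^{*\top}u\ge c_1)\ge2c_1$ for some $c_1>0$. For $\|\beta\|\le2K$, Chebyshev's inequality gives $P(X^{*\top}\beta<-C_1)\le c_1$ for some $C_1$. Hence each event
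$$
\{V\ge1,\ X^{*\top}u\ge c_1,\ X^{*\top}\beta\ge-C_1\}
$$
has probability at least $c_1/e$. These events form a class of VC dimension $O(p)$. Let $\Omega$ be the event that all their empirical frequencies are at least $c_1/(2e)$. By (F2), $P(\Omega)\ge1-e^{-cM}$.

Since $\omega(x)\ge x_+^2/2$, on $\Omega$ we have $B(\beta',\beta)\ge c\|\beta'-\beta\|^2$ whenever $\|\beta\|\le2K$. For larger $\beta$, use
$$
B(\beta',\beta)=B(\beta',0)+B(0,\beta)-\{\nabla F(\beta)-\nabla F(0)\}^\top\beta' .
$$
Here $B(\beta',0)\ge c\|\beta'\|^2$ and $B(0,\beta)\ge0$, so Young's inequality completes the proof. ∎

On $\Omega$, the function $F$ grows at least quadratically. Every $\nu_\rho$ is therefore proper, with finite moments.

### C.2 The upper bound

Write $\nu=\nu_\rho$, $\tau=\tau(\rho)$, $\alpha_r=p/r^2$ and $\kappa=\tau/\tau(r)-1$. Then $\tau\asymp p$ and $|\kappa|\asymp|\rho-r|$. We have $\nu\propto e^{-g}\nu^\circ$, where
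$$
g(\beta)=\tau F(\beta)-\frac{\alpha_r}2\|\beta\|^2,\qquad
\nabla g(\beta)=\tau\{\nabla F(\beta)-e^{r^2/2}\beta\}+\alpha_r\kappa\beta.\tag{5}
$$
The functional $\Phi(\pi)=\mathrm{KL}(\pi\|\nu^\circ)+\int g\,d\pi$ satisfies
$$
\mathrm{KL}(\pi\|\nu)=\Phi(\pi)-\Phi(\nu).\tag{6}
$$

Put $d=W_2(\mu,\nu)$, $k=\mathrm{KL}(\mu\|\nu^\circ)$ and $N^2=\int\|\nabla g\|^2d\mu$. We have the identity
$$
g(\beta)-g(\beta')=-\nabla g(\beta)^\top(\beta'-\beta)-\tau B(\beta',\beta)+\frac{\alpha_r}2\|\beta'-\beta\|^2 .
$$
Integrate it over an optimal coupling of $\mu$ and $\nu$. On $\Omega$, Lemma 2(b) gives
$$
\int g\,d\mu-\int g\,d\nu\le Nd+\Big(\frac{\alpha_r}2-cp\Big)d^2+Cp\int\mathcal E\,d\mu.\tag{7}
$$
Since $PL$ is log-concave, (F1) applies to $\nu^\circ$ with constant $\alpha_r$. Applying it twice, with the triangle inequality, gives
$$
\mathrm{KL}(\nu\|\nu^\circ)\ge\frac{\alpha_r}2\{d-W_2(\mu,\nu^\circ)\}^2\ge\frac{\alpha_r}2d^2-d\sqrt{2\alpha_rk}.\tag{8}
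$$
Insert (7) and (8) into (6) with $\pi=\mu$. The terms $\alpha_rd^2/2$ cancel, leaving
$$
\mathrm{KL}(\mu\|\nu)+cp\,d^2\le k+(N+\sqrt{2\alpha_rk})\,d+Cp\int\mathcal E\,d\mu .
$$
Young's inequality, (5) and $\|\beta\|^2\le4K^2+\mathcal E(\beta)$ now give part (a), with
$$
\Xi=Ck+Cp\int\big\{\|\nabla F(\beta)-e^{r^2/2}\beta\|^2+\mathcal E(\beta)\big\}\,\mu(d\beta).
$$
This variable does not depend on $\rho$. Lemma 1 with $h=0$ gives $Ek\le C$. Averaging $\mu$ over the data gives $\phi_r$, so Lemma 2(a) yields $E\Xi\le C(1+p^2/M)$.

### C.3 The lower bound

We displace $\mu$ in a direction that decreases $\Phi$. Let $\zeta_i=\mathrm{sign}(V_i-\log2)$, so that $E\zeta_i=0$ and $E\zeta_iV_i=\log2$. For a small constant $t>0$, set
$$
v=\frac1M\sum_i\zeta_iX_i^*,\qquad h=-t(\kappa\beta_0+v),\qquad\Delta^2=\kappa^2+p/M .
$$
By (5) and the first bound in Lemma 2(a),
$$
E\,\nabla g(\beta_0)^\top(\kappa\beta_0+v)
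\ge p\kappa^2-C|\kappa|\sqrt p+\frac{\tau\log2}ME\big(e^{X^{*\top}\beta_0}\|X^*\|^2\big)
\ge cp\Delta^2-C .
$$
The last step uses $E(e^{X^{*\top}\beta_0}\mid X^*)\ge1$.

For the second-order term, condition on $(X_1^*,V_1)$. Then $X_1^{*\top}v$ equals $\zeta_1\|X_1^*\|^2/M$ plus a centered sub-Gaussian variable with variance proxy $K\|X_1^*\|^2/M$. It follows that $X_1^{*\top}h$ has fourth moment at most $Ct^4\Delta^4$ and bounded exponential moments. Since $\omega(x)\le x^2e^{|x|}$, Hölder's inequality gives $EB(\beta_0+h,\beta_0)\le Ct^2\Delta^2$.

Let $\tilde\mu$ be the law of $\beta_0+h$ given the observed and synthetic data. Each $X_i^\top h$ is centered sub-Gaussian with variance proxy $Ct^2\Delta^2G_{ii}$. Also $\operatorname{tr}G\le Kp$ and $E\|v\|^2=p/M$. Applying Lemma 1 conditionally on $v$ therefore gives
$$
E\,\mathrm{KL}(\tilde\mu\|\nu^\circ)\le C+Ct^2p\Delta^2 .
$$

Set $\Gamma=\int g\,d\mu-\Phi(\tilde\mu)$. For small enough $t$, the three estimates above give $E\Gamma\ge cp\Delta^2-C$. Both $g(\beta_0)$ and $g(\beta_0+h)$ have second moments $O(p^2)$, so $E[\Gamma1_{\Omega^c}]\le Cpe^{-cM}\le C$. Hence
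$$
E[\Gamma1_\Omega]\ge cp\Delta^2-C.\tag{9}
$$

On $\Omega$, (6) gives $\Phi(\tilde\mu)\ge\Phi(\nu)$. Thus $\Gamma\le\mathrm{KL}(\mu\|\nu)$, which proves the first lower bound. Since $B\ge0$, we also have, for every $\epsilon\in(0,1)$,
$$
\Gamma\le\int g\,d\mu-\int g\,d\nu\le Nd+\frac{\alpha_r}2d^2\le\frac{\epsilon N^2}p+\frac{Cp\,d^2}\epsilon .
$$
By (5) and Lemma 2(a), $EN^2/p\le C(p\Delta^2+1)$. Taking $\epsilon$ small and using (9) proves the second lower bound.

For the prior $\phi_\rho$, repeat both arguments with $F(\beta)=e^{r^2/2}\|\beta\|^2/2$, $\tau=p\rho^{-2}e^{-r^2/2}$ and $v=0$. ∎

### C.4 Proof of Remark 3

Let the gamma process have mean $H^*$ and precision $c_0$, with $H^*(t_1)<\infty$. Integrating the likelihood in its counting process form (Clayton, 1991) gives, up to a factor free of $\beta$,
$$
L^{\rm gam}(\beta)=\prod_i\Big\{\frac{\theta_i}{c_0+S_\beta(Y_i)}\Big\}^{\delta_i}
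\exp\Big\{-c_0\int\log(1+S_\beta/c_0)\,dH^*\Big\}.
$$
This function is log-concave and at most $PL$. Substituting it for $PL$ makes $\tilde L_\beta$ a subprobability density, so the marginal divergence in Lemma 1 remains nonnegative. By taking compensators and using Jensen's inequality, the bound on $Ek$ increases by at most
$$
E\log\frac{PL(\beta_0)}{L^{\rm gam}(\beta_0)}\le c_0H_0(t_1)+c_0H^*(t_1)\log(1+Cn/c_0).
$$
Section C.2 is otherwise unchanged. ∎

## Appendix D. Proof of Theorem 2

### D.1 A statistic that identifies the signal strength

Let $A$ be the restriction of $G$ to $I\times I$, with its diagonal set to zero. Then $\|A\|_F^2=\mathcal I$, $\|A\|_{\rm op}\le K$ and $\mathcal I/K^2\le|I|\le K^2p$.

Let $\xi\sim N(0,G)$, and let the $E_i$ be standard exponentials, independent of each other and of $\xi$. For $\vartheta=(\rho,a)$ and $i\in I$, put
$$
Z_i(\vartheta)=1\{\log E_i-\rho\xi_i>a\}.
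$$
Given $\xi$, these indicators are independent with means $f(a+\rho\xi_i)$, where $f(y)=\exp(-e^y)$. Define
$$
q(\vartheta)=EZ(\vartheta),\qquad
m(\vartheta)=\sum_{i,j}A_{ij}\mathrm{Cov}\{Z_i(\vartheta),Z_j(\vartheta)\}.
$$
Let $Z$ record which subjects of $I$ survive to $t_0$. Under $P$ it has the law of $Z(\vartheta_0)$, where $\vartheta_0=(r,\log H_0(t_0))$.

**Lemma 3.** *(a) Fix $a_*>0$, on which the constants may depend. For $\vartheta,\vartheta'\in[1/K,K]\times[-a_*,a_*]$,*
$$
\mathcal I\,|\rho'-\rho|\le C|m(\vartheta')-m(\vartheta)|+C\sqrt{\mathcal I}\,\|q(\vartheta')-q(\vartheta)\|.
$$
*(b) For all $\rho\in[1/K,K]$ and $a\in\mathbb R$, the vector $Z(\vartheta)$ has convex concentration with constant $C$.*

*Proof.* (a) Let $U$ be standard normal. For $s>0$ and $q\in(0,1)$, set $w(y)=f(a+sy)$, with $a=a(s,q)$ chosen so that $Ew(U)=q$. Define $\tilde w$ from $(\tilde s,\tilde q)$ in the same way. For standard normals with correlation $\varrho$, Gaussian interpolation gives
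$$
\mathrm{Cov}\{w(U),\tilde w(\tilde U)\}=\varrho J,\qquad
J=\int_0^1E_{t\varrho}\{w'(U)\tilde w'(\tilde U)\}\,dt,
$$
where the subscript denotes the correlation. The function $J$ has derivatives in $(s,q,\tilde s,\tilde q)$ that are jointly continuous in these variables and in $\varrho\in[-1,1]$.

With $y_0=-\partial_sa$, we have $\partial_sw(y)=f'(a+sy)(y-y_0)$, and $E\,\partial_sw(U)=0$. The derivative of $y\mapsto E\{\tilde w(\tilde U)\mid U=y\}$ is $\varrho E\{\tilde w'(\tilde U)\mid U=y\}$. Therefore
$$
\partial_sJ=E\Big[f'(a+sU)(U-y_0)\int_{y_0}^UE\{\tilde w'(\tilde U)\mid U=y\}\,dy\Big].
$$
This holds for $\varrho\neq0$, and by continuity for $\varrho=0$. It is strictly positive, because $f'$ and $\tilde w'$ are negative. The same holds for $\partial_{\tilde s}J$. On compact rectangles, these two derivatives are thus at least $c$, while the derivatives in $q$ and $\tilde q$ are bounded.

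Apply this with $s=\rho\sqrt{G_{ii}}$, $\tilde s=\rho\sqrt{G_{jj}}$ and $\varrho=G_{ij}/\sqrt{G_{ii}G_{jj}}$. For $\rho'\ge\rho$ and $u=q(\vartheta')-q(\vartheta)$, we obtain
$$
m(\vartheta')-m(\vartheta)\ge\sum_{i,j}A_{ij}^2\{c(\rho'-\rho)-C|u_i|-C|u_j|\}.
$$
Since $\sum_i(\sum_jA_{ij}^2)^2\le K^2\mathcal I$, the Cauchy–Schwarz inequality proves (a).

(b) Let $\chi$ be convex and 1-Lipschitz, and evaluate it at $Z(\vartheta)$. Given $\xi$, it is sub-Gaussian about its conditional mean by (F3), so its conditional variance is at most $C$. The derivative of that mean with respect to $\rho\xi_i$ is
$$
f'(a+\rho\xi_i)\,\frac{\mathrm{Cov}\{\chi,Z_i(\vartheta)\mid\xi\}}{\mathrm{Var}\{Z_i(\vartheta)\mid\xi\}}.
$$
We have $f'^2\le f(1-f)$. By Bessel's inequality, the squares of these derivatives sum to at most $\mathrm{Var}(\chi\mid\xi)\le C$. The conditional mean is thus Lipschitz in $\xi$. Gaussian concentration and $\|G\|_{\rm op}\le K$ finish the proof. ∎

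### D.2 Tests against the surrogate models

Let $x=10\log p$. We may assume $\mathcal I\ge C_2x$ for a large constant $C_2$, because otherwise the bound on $\hat r$ is trivial.

For some $c_2>0$, all $q_i(\vartheta_0)$ lie in $[3c_2,1-3c_2]$. Choose $a_*\ge\log K$ such that $q_i(\rho,a_*)\le c_2$ and $q_i(\rho,-a_*)\ge1-c_2$ for all $i$ and $\rho$. Take a product grid in $[1/K,K]\times[-a_*,a_*]$ with mesh at most $1/p$ and $O(p)$ points on each axis. Include $\vartheta_0$ and the corners. Let $\mathcal U$ consist of the all-ones vector and the $O(p^4)$ differences $q(\vartheta)-q(\vartheta')$ over grid points.

Say that $\vartheta$ *fits $z$ at level $b$* if $\varepsilon=z-q(\vartheta)$ satisfies
$$
|\varepsilon^\top A\varepsilon-m(\vartheta)|\le b\sqrt{\mathcal Ix},\qquad
\|A\varepsilon\|\le b\sqrt{\mathcal I},\qquad
|u^\top\varepsilon|\le b\sqrt x\,\|u\|\quad(u\in\mathcal U).
$$
By Lemma 3(b) and (F3), there is a constant $b$ such that each grid point $\vartheta$ fits $Z(\vartheta)$ at level $b$ with probability at least $1-Cp^4e^{-x}$. Let $\mathcal A$ be the event that $\vartheta_0$ fits $Z$ at level $b$. Then $P(\mathcal A^c)\le p^{-3}$.

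Suppose two grid points $\vartheta,\vartheta'$ fit the same vector at constant levels, with residuals $\varepsilon,\varepsilon'$. Then $u=\varepsilon-\varepsilon'$ belongs to $\mathcal U$, so $\|u\|^2=u^\top\varepsilon-u^\top\varepsilon'\le C\sqrt x\,\|u\|$. The two quadratic forms differ by $u^\top A(\varepsilon+\varepsilon')$, which is at most $C\sqrt{\mathcal Ix}$ in absolute value. Lemma 3(a) now gives
$$
|\rho'-\rho|\le C_3\sqrt{x/\mathcal I}.\tag{10}
$$

Now fix a grid value $\rho$. By (4), under $Q_\rho$ we can write $Z=Z(\rho,\hat a)$ for a random $\hat a$. With probability at least $1-p^{-3}$, both of the following hold:

- Every grid point $(\rho,a)$ fits $Z(\rho,a)$ at level $b$.
- At most $x$ of the values $\log E_i-\rho\xi_i$, $i\in I$, lie between any two consecutive grid values of $a$.

The second statement is Chernoff's bound given $\xi$, since each count has conditional mean at most $|I|/p\le K^2$.

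Suppose that $\mathcal A$ also holds. If $\hat a>a_*$, the average of $Z$ is at most $c_2+b\sqrt{x/|I|}$. On $\mathcal A$, it is at least $3c_2-b\sqrt{x/|I|}$. These bounds are incompatible for large $C_2$. The case $\hat a<-a_*$ is excluded in the same way.

Hence $\|Z-Z(\rho,a)\|\le\sqrt x$ for some grid value $a$. A perturbation of this size changes the three quantities in the definition of a fit by at most $2b\sqrt{\mathcal Ix}+Kx$, $K\sqrt x$ and $\sqrt x\|u\|$. So $(\rho,a)$ fits $Z$ at a constant level, and (10) applies to $\rho$ and $r$. We conclude that
$$
Q_\rho(\mathcal A)\le p^{-3}\quad\text{for every grid value with }|\rho-r|>C_3\sqrt{x/\mathcal I}.\tag{11}
$$

### D.3 The integrated partial likelihood

Let $R_\rho=dQ_\rho/dP$. It equals the criterion in (3) times a factor free of $\rho$. For each grid value in (11), Markov's inequality gives
$$
P(\mathcal A,\ R_\rho\ge p^{-3/2})\le p^{3/2}Q_\rho(\mathcal A)\le p^{-3/2}.
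$$
Thus, with probability at least $1-Cp^{-1/2}$, all of these ratios are below $p^{-3/2}$.

Lemma 1 gives $E\log_+(1/R_r)\le\mathrm{KL}(P\|Q_r)+1\le C$. Hence $R_r\ge1/p$ with probability at least $1-C/\log p$.

Let $\rho$ be the smallest grid value with $\rho\ge\hat r$. Pointwise, $\phi_\rho\ge(\hat r/\rho)^p\phi_{\hat r}\ge e^{-K}\phi_{\hat r}$. On the two events above,
$$
R_\rho\ge e^{-K}R_{\hat r}\ge e^{-K}R_r>p^{-3/2}.
$$
So $\rho$ is not among the values in (11), and $|\hat r-r|\le C\sqrt{x/\mathcal I}$. The last assertion follows from Theorem 1(a), which is uniform in $\rho$, and from $\mathcal I\le K^2p$. ∎

## Appendix E. Proof of Corollary 1

By Theorem 2, $d=W_2(\mu,\nu_{\hat r})=o_P(1)$. Fact (F1) applies to $\mu$ with constant $p/r^2$.

(a) Let $\bar\beta$ be the mean of $\mu$, so that $\|\hat\beta-\bar\beta\|\le d$. By (F1), the conditional variance of $\|\check\beta-\beta_0\|$ given the data is at most $r^2/p$. Hence
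$$
\|\check\beta-\beta_0\|=\{\|\check\beta-\bar\beta\|^2+\operatorname{tr}\mathrm{Cov}(\mu)\}^{1/2}+o_P(1).
$$
Applying this also to $\hat\beta$ proves (a).

(b) Let $b_j$ be the supremum of the $j$th marginal density of $\mu$. Then $b_j\le\int|\partial_j\log\mu|\,d\mu$. The prior score and the likelihood score are orthogonal, so
$$
Eb_j^2\le E\{\partial_j\log\mu(\beta_0)\}^2=\frac p{r^2}+\sum_iX_{ij}^2E\delta_i\le Cp.\tag{12}
$$
By the van Trees inequality, (12) also shows that the oracle's mean squared error is at least $c$.

Let $d_j$ be the $W_2$ distance between the $j$th marginals of $\mu$ and $\nu_{\hat r}$. Then $\sum_jd_j^2\le d^2$. If their distribution functions differ by $t$ at some point, the area between them is at least $t^2/(2b_j)$. They therefore differ by at most $\sqrt{2b_jd_j}$. By Hölder's inequality and (12),
$$
\frac1p\sum_j\sqrt{b_jd_j}\le\Big(\frac1{p^2}\sum_jb_j^2\Big)^{1/4}d^{1/2}=o_P(1).
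$$
So the conditional mean of the covered fraction converges to the nominal level.

To pass to the fraction itself, bound each interval indicator above and below by $(\sqrt p/\epsilon)$-Lipschitz functions that differ only within $\epsilon/\sqrt p$ of the endpoints. The two averages over $j$ are $(1/\epsilon)$-Lipschitz in $\beta$, so by (F1) their conditional variances are at most $r^2/(p\epsilon^2)$. By (12), their expected difference is $O(\epsilon)$. Letting $p\to\infty$ and then $\epsilon\to0$ proves (b).

Finally, let $\beta^S$ be uniform on the sphere of radius $r$. Put $\beta^G=(1+s)\beta^S$, where $1+s$ is an independent copy of $(\chi^2_p/p)^{1/2}$. Then $\beta^G\sim\phi_r$ and $\|\beta^G-\beta^S\|=o_P(1)$. Compare the two laws of $(\beta^G,D)$ in which the data are generated from $\beta^S$ and from $\beta^G$. The divergence of the first from the second is at most
$$
\sum_iE\,\omega(sX_i^\top\beta^S)\le\sum_iE\big(e^{s^2r^2G_{ii}/2}-1\big)\le C\operatorname{tr}(G)/p\le C .
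$$
An event of probability $\epsilon$ under the second law thus has probability at most $C/\log(1/\epsilon)$ under the first. The losses and the smoothed fractions are Lipschitz in $\beta$, so both conclusions transfer to $\beta^S$. ∎

## Appendix F. Proof of Theorem 3

### F.1 The upper bound

A point mass at zero shows that $\mathcal R\le K^2$, so assume $\mathcal I\ge1$. The vector $Z$ is now observed, and all coordinates of $q(\vartheta)$ are equal. Let $\hat q$ be the constant vector whose entries equal the average of $Z$. Let $\tilde\vartheta=(\tilde r,\tilde a)$ minimize
$$
\mathcal Q(\vartheta)=|(Z-\hat q)^\top A(Z-\hat q)-m(\vartheta)|+\sqrt{\mathcal I}\,\|\hat q-q(\vartheta)\|
$$
over $[1/K,K]\times[-\log K,\log K]$. Put $\varepsilon=Z-q(\vartheta_0)$ and $u=\hat q-q(\vartheta_0)$. Since $\|A\|_{\rm op}\le\sqrt{\mathcal I}$,
$$
\mathcal Q(\vartheta_0)\le|\varepsilon^\top A\varepsilon-m(\vartheta_0)|+2\|A\varepsilon\|\|u\|+\sqrt{\mathcal I}(\|u\|^2+\|u\|).
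$$
Here $\|u\|=|\sum_i\varepsilon_i|/\sqrt n$. Lemma 3(b) and (F3) give $E\mathcal Q(\vartheta_0)^2\le C\mathcal I$. By Lemma 3(a),
$$
\mathcal I|\tilde r-r|\le C\{\mathcal Q(\tilde\vartheta)+\mathcal Q(\vartheta_0)\}\le2C\mathcal Q(\vartheta_0).
$$
Thus $E(\tilde r-r)^2\le C/\mathcal I$. Take $M\ge p^2$, and report $\nu_{\tilde r}$ on $\Omega$ and a point mass at zero otherwise. Theorem 1(a) gives the upper bound.

### F.2 The lower bound

We construct a path of models along which the marginal law of each subject is constant. Let $\mathcal L_\rho(u)=E\exp(-ue^{\rho U})$ for standard normal $U$. Fix a baseline $H_1$ with smooth positive hazard and $1/K<H_1(t_0)\le H_1(t_1)<K$. For $\rho$ near 1, set
$$
H_\rho=\mathcal L_\rho^{-1}\circ\mathcal L_1\circ H_1 .
$$
The pair $(\rho,H_\rho)$ satisfies Assumption 1. Lognormal variables have all moments, so the hazard $h_\rho(t)$ is positive and smooth in $(\rho,t)$ for $t\in[0,t_1]$.

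Write the linear predictors as $\rho\xi_j$, with $\xi\sim N(0,G)$. The likelihood of subject $j$ given $\xi_j=y$ is
$$
l_j(y)=\{h_\rho(Y_j)e^{\rho y}\}^{\delta_j}\exp\{-H_\rho(Y_j)e^{\rho y}\}.
$$
Let $s_j=\partial_\rho\log l_j$ and $e_j=\partial_y\log l_j$. Evaluated at $\xi_j$, both have mean zero given $\xi$. They also satisfy $Es_j^2\le C$ and $E(e_j^2\mid\xi)=\rho^2E(\delta_j\mid\xi)\le C$.

Let $\varphi$ be the standard normal density. Because the marginal law is constant along the path, $\int s_jl_j\varphi=0$ for every observation. Define
$$
v_j(y)=-\frac1{l_j(y)\varphi(y)}\int_{-\infty}^ys_jl_j\varphi .
$$
We use three properties of this function.

First, differentiation gives $s_j=yv_j-v_j'-v_je_j$.

Second, $E(v_j\mid\xi)=0$, by Fubini's theorem and the mean-zero property of $s_j$.

Third, $Ev_j^2\le Es_j^2$. To see this, condition on $(Y_j,\delta_j)$. The law of $\xi_j$ is then proportional to $l_j\varphi$ and satisfies (F1) with constant one. For smooth $\chi$ with compactly supported derivative, integration by parts under this law gives
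$$
E(v_j\chi')=E(s_j\chi)\le(Es_j^2)^{1/2}(E\chi'^2)^{1/2},
$$
and the claim follows by duality.

The density of the data is $E_\xi\prod_il_i(\xi_i)$. For fixed data, $\partial_\rho l_j$ is bounded in $y$. Hence $v_jl_j$, which solves the associated Stein equation, is bounded with bounded derivative. So is each $l_i$. Gaussian integration by parts, with $G_{jj}=1$, now yields
$$
\partial_\rho E_\xi\prod_kl_k
=E_\xi\Big[\sum_j(\xi_jv_j-v_j'-v_je_j)\prod_kl_k\Big]
=E_\xi\Big[\sum_{i\ne j}G_{ij}e_iv_j\prod_kl_k\Big].
$$
The score for $\rho$ is therefore $E(\sum_{i\ne j}G_{ij}e_iv_j\mid D)$. Given $\xi$, the pairs $(e_i,v_i)$ are independent and centered. The Fisher information is consequently at most
$$
E\Big(\sum_{i\ne j}G_{ij}e_iv_j\Big)^2\le2\sum_{i\ne j}G_{ij}^2E(e_i^2v_j^2)\le C\mathcal I .
$$
Integrating along the path, the data laws at $\rho=1$ and $\rho=1+\epsilon$ are within $C\epsilon\sqrt{\mathcal I}$ in total variation. Take $\epsilon=c\min(1,\mathcal I^{-1/2})$. By Le Cam's two-point argument, every estimator of $r$ has mean squared error at least $c\min(1,\mathcal I^{-1})$ at one of these two parameters.

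Finally, the functional $T(\pi)=(\int\|\beta\|^2d\pi)^{1/2}$ is 1-Lipschitz for $W_2$, and
$$
E\{T(\mu)-r\}^2\le r^{-2}\,\mathrm{Var}\|\beta_0\|^2=2r^2/p .
$$
Any $\hat\nu$ thus gives an estimator $T(\hat\nu)$ of $r$ with mean squared error at most $2EW_2^2(\mu,\hat\nu)+C/p$. The lower bound follows. ∎

## References

Adamczak, R. (2015). A note on the Hanson–Wright inequality for random vectors with dependencies. *Electron. Commun. Probab.* 20.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci.* 116.

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics* 6.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

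Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Castillo, I. (2012). A semiparametric Bernstein–von Mises theorem for Gaussian process priors. *Probab. Theory Related Fields* 152.

Clayton, D. G. (1991). A Monte Carlo method for Bayesian inference in frailty models. *Biometrics* 47.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34.

Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. *Rev. Econ. Stud.* 49.

Golan, D., Lander, E. S. and Rosset, S. (2014). Measuring missing heritability: inferring the contribution of common variants. *Proc. Natl. Acad. Sci.* 111.

Haseman, J. K. and Elston, R. C. (1972). The investigation of linkage between a quantitative trait and a marker locus. *Behav. Genet.* 2.

Huang, D., Stein, N., Rubin, D. B. and Kou, S. C. (2020). Catalytic prior distributions with application to generalized linear models. *Proc. Natl. Acad. Sci.* 117.

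Jiang, J. (2013). The subset argument and consistency of MLE in GLMM. *Ann. Statist.* 41.

Kalbfleisch, J. D. (1978). Non-parametric Bayesian analysis of survival time data. *J. R. Stat. Soc. B* 40.

Kim, Y. (2006). The Bernstein–von Mises theorem for the proportional hazard model. *Ann. Statist.* 34.

Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Li, W. and Huang, D. (2023). Bayesian inference on Cox regression models using catalytic prior distributions. arXiv:2312.01411.

Li, W. and Huang, D. (2024). Regularization using synthetic data for high-dimensional inference. arXiv:2407.04194.

Maleki, A., Sen, S. et al. (2026). High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076.

Massa, E. and Coolen, A. (2024). Observable asymptotics of regularized Cox regression models with standard Gaussian designs. arXiv:2405.13690.

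Murphy, S. A. (1994). Consistency in a proportional hazards model incorporating a random effect. *Ann. Statist.* 22.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. *Ann. Statist.* 26.

Ripatti, S. and Palmgren, J. (2000). Estimation of multivariate frailty models using penalized partial likelihood. *Biometrics* 56.

Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Zhang, X., Zhou, H. and Ye, H. (2022). A modern theory for high-dimensional Cox regression models. arXiv:2204.01161.
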